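# Horizon-Free Fast Rates for PAC-Bayesian Certification of Quadratic Closed-Loop Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller selected from $n$ disturbance trajectories needs a guarantee on its expected quadratic cost. The existing PAC-Bayes certificate for System Level Synthesis pays $\sqrt{C\,\mathrm{KL}/n}$, where the sensitivity $C$ typically grows linearly with the horizon $T$. We prove a family of certificates, valid for any prior and simultaneously over posteriors, that contains the fixed-parameter form of this bound as one endpoint. At the other endpoint, the optimized certificate pays only $\sqrt{C\log(1/\delta)/n}+\kappa\,\mathrm{KL}/n$ and a lower-order remainder, where $\kappa$ bounds the squared closed-loop gain. The coefficient of the divergence therefore carries no factor of the horizon. The result allows unbounded posteriors, correlated sub-Gaussian disturbances, convex constraints and $n<T$. We prove a matching minimax lower bound and attain the optimal asymptotic constant. We also show that the earlier certificate can be worse by a factor of order $T$, whatever prior it uses.

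## 1 Introduction

Controllers are increasingly tuned on recorded disturbances. The cost observed on those records is optimistic, because the same records were used to choose the controller. PAC-Bayes theory corrects for this by charging the divergence between a learned posterior $\rho$ and a fixed prior $\pi$.

For linear systems, System Level Synthesis (SLS) [Wang et al., 2019] makes the cost a convex quadratic function of the closed-loop response. Herceg [2026, Proposition 8] used this to certify the posterior mean response $\mu_\rho$ under centered Gaussian disturbances. In the notation of Section 2, the certificate is

$$
L(\mu_\rho)\le \widehat L(\mu_\rho)+2\sqrt{\frac{\widehat C_\rho\,(\mathrm{KL}(\rho\|\pi)+\log(n/\delta))}{n-1}}+\epsilon_\Sigma\operatorname{tr}(\Sigma_\rho M_G). \tag{1}
$$

Here $\epsilon_\Sigma$ is a covariance confidence radius and $M_G$ is the Gram matrix of the SLS basis. The coefficient $\widehat C_\rho$ is the sensitivity computed from an inflated sample covariance.

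The sensitivity is the sum of the squared eigenvalues of the closed-loop covariance. For a stable loop under persistent noise it has order $T$, although the largest eigenvalue stays bounded. We show that the divergence needs to be charged only through a bound $\kappa$ on that largest eigenvalue, and at rate $1/n$.

For example, suppose the prior is supported on responses obeying this bound for a known covariance majorant, and $n\ge\log(3/\delta)$. We construct a posterior $\hat\rho$ and a data-driven number $\mathcal B$ such that, with probability at least $1-\delta$,

$$
L(\mu_{\hat\rho})\le\mathcal B\le\inf_\rho\Big\{\mathbb E_\rho\widehat L+\frac{104\,\kappa\,\mathrm{KL}(\rho\|\pi)}{n}\Big\}+2\sqrt{\frac{\bar C(\mu_{\hat\rho})\log(3/\delta)}{n}}+O\Big(\frac{\kappa\log(3/\delta)}n\Big),
$$

where $\bar C$ is the sensitivity computed from the majorant.

**Related work.** PAC-Bayes control goes back to Majumdar and Goldstein [2018]. Herceg and Antunes [2026] treat distribution shift through SLS, and (1) builds on the Chernoff bound of Casado et al. [2024]. Luo et al. [2026] allow unknown random dynamics, which we do not, and obtain complexity terms of square-root type.

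The closest statistical results are two.

- Mhammedi et al. [2019] separate a complexity-free $n^{-1/2}$ term from the divergence by centering the loss at a reference predictor. Their losses are bounded, and their fast rates use a Bernstein condition.
- Mourtada et al. [2023, Theorem 3] prove a localized oracle inequality for $Q$-aggregation with arbitrary priors. It assumes outputs bounded by $b$, works at scale $b^2/n$, and has an unobservable right-hand side.

A trajectory cost is unbounded, and even its mean has order $T$. Neither result therefore gives a horizon-free coefficient. A held-out sample can certify an already chosen controller, but gives no bound simultaneous over posteriors.

Several of our ingredients are known. Our objective is a form of $Q$-aggregation [Audibert, 2004; Dai et al., 2012; Lecué and Rigollet, 2014]. Distribution-dependent reference priors are due to Catoni [2007]. That posterior spread can pay for optimism appears, for fixed design, in Leung and Barron [2006]. Averaging independent draws is Maurey's device [Pisier, 1981]. The new ingredient is a spectrally clipped reference response. It removes both boundedness and the horizon from the localization argument.

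**Contributions.** (i) We prove a simultaneous mean-response certificate whose divergence term vanishes at the optimized posterior (Theorem 4). (ii) We derive data-driven fast-rate versions, including one for ridge synthesis, and remove the need for a known covariance scale (Section 4). (iii) We determine the minimax rate of certification jointly in horizon, sample size, complexity and confidence, and show that (1) misses it for every prior (Theorems 10 and 11). (iv) We attain the optimal asymptotic constant (Theorem 12).

## 2 Setup and Quadratic SLS Losses

### 2.1 Responses, risks and posteriors

Consider the known system $x_{t+1}=Ax_t+Bu_t+w_t$ over horizon $T$. Stack the initial state and the disturbances into $w\in\mathbb R^d$. SLS indexes the achievable causal affine responses by $\alpha\in\mathbb R^p$. The cost-weighted trajectory and the loss are

$$
y_\alpha(w)=M(\alpha)w+m(\alpha),\qquad \ell(\alpha,w)=\|y_\alpha(w)\|^2,
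$$

with $M$ and $m$ affine in $\alpha$ [Herceg, 2026, Section 2.3]. Let $L(\alpha)=\mathbb E\,\ell(\alpha,w)$, and let $\widehat L(\alpha)$ be the average loss over $n$ i.i.d. trajectories. Both are convex quadratics, with quadratic parts $G$ and $\widehat G$.

Fix a data-independent prior $\pi$. Let $\mathcal P$ be the convex set of posteriors with finite fourth moment and $\mathrm{KL}(\rho\|\pi)<\infty$. For $\rho\in\mathcal P$ with mean $\mu_\rho$ and covariance $\Sigma_\rho$, define the spreads

$$
V_\rho=\mathbb E_\rho L-L(\mu_\rho)=\operatorname{tr}(G\Sigma_\rho),\qquad
\widehat V_\rho=\mathbb E_\rho\widehat L-\widehat L(\mu_\rho)=\operatorname{tr}(\widehat G\Sigma_\rho).
$$

We repeatedly use the Donsker–Varadhan inequality $\mathbb E_\rho f\le \mathrm{KL}(\rho\|\rho')+\log\mathbb E_{\rho'}e^f$.

### 2.2 Disturbance model

**Assumption 1.** We have $(w,1)=\Xi z$ for an unknown deterministic matrix $\Xi$ and a random vector $z$ with $\mathbb Ezz^\top=I$. There is a known $\tau\ge1$ such that

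$$
\log\mathbb E\,e^{z^\top Dz-\operatorname{tr}D}\le\frac{\tau\|D\|_F^2}{1-2\tau b}
$$

whenever $D$ is symmetric, $D\preceq bI$ and $0\le b<1/(2\tau)$.

Write $\bar n=n/\tau$ and $Z(D)=\operatorname{tr}D-\frac1n\sum_{i}z_i^\top Dz_i$. Call $q\ge0$ *admissible at level $\delta_0$* if, for every fixed $D\succeq0$,

$$
\mathbb P\big(Z(D)>q\sqrt{2/\bar n}\,\|D\|_F\big)\le\delta_0 .
$$

**Lemma 2.** Every Gaussian law, with any mean and covariance, satisfies Assumption 1 with $\tau=1$. Every affine image of independent standardized sub-Gaussian variables satisfies it with $\tau$ depending only on their largest sub-Gaussian norm. Under the assumption, for symmetric $D$:

(a) If $D\succeq-\kappa I$, $\kappa\ge0$, $\lambda>0$ and $2\lambda\kappa<1$, then $\log\mathbb Ee^{\bar n\lambda Z(D)}\le \bar n\lambda^2\|D\|_F^2/(1-2\lambda\kappa)$.

(b) With probability at least $1-e^{-\zeta}$, we have $-Z(D)\le2\|D\|_F\sqrt{\zeta/\bar n}+2\|D\|_{\rm op}\,\zeta/\bar n$.

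(c) The value $q=\sqrt{2\log(1/\delta_0)}$ is admissible. For Gaussian laws and $4/\sqrt n<\delta_0\le1/2$, so is $q=\Phi^{-1}(1-\delta_0+4/\sqrt n)$, where $\Phi$ is the standard normal distribution function.

These are standard estimates, checked in Appendix A.1.

### 2.3 Splitting the sensitivity

Let $\Gamma(\alpha)=\mathbb E\,y_\alpha y_\alpha^\top$ have eigenvalues $\gamma_j$. The sensitivity is $C(\alpha)=\sum_j\gamma_j^2$. For a level $\kappa\ge0$, split it into a *bulk* and an *overflow*:

$$
C^\flat(\alpha)=\sum_j\min(\gamma_j,\kappa)^2,\qquad C^\sharp(\alpha)=\sum_j(\gamma_j^2-\kappa^2)_+ .
$$

Put $C_\rho=\mathbb E_\rho C$ and $C_\rho^\sharp=\mathbb E_\rho C^\sharp$.

We call the case $w\sim\mathcal N(0,\Sigma_w)$, $m\equiv0$ the *centered Gaussian setting*. It is the setting of (1). There $\Gamma=M\Sigma_wM^\top$, and the overflow vanishes whenever $\|\Sigma_w\|_{\rm op}\|M\|_{\rm op}^2\le\kappa$.

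For a matrix $N$ with singular values $s_j$, let $N^\flat$ have the same singular vectors and singular values $\min(s_j,\sqrt\kappa)$. Set $X(N)=N^\top N$ and $c^\sharp(N)=\sum_j(s_j^4-\kappa^2)_+$.

**Lemma 3 (Clipped centering).** The function $c^\sharp$ is convex. For all $N,N_0$ of the same size,

$$
\|X(N^\flat)-X(N_0^\flat)\|_F\le2\sqrt\kappa\,\|N-N_0\|_F, \tag{2}
$$

$$
\|X(N)-X(N_0^\flat)\|_F^2\le c^\sharp(N)+4\kappa\|N-N_0\|_F^2. \tag{3}
$$

*Proof.* With the convex function $f(s)=(s^4-\kappa^2)_+$, we have $c^\sharp(N)=\frac12\operatorname{tr}f\left(\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right)$. The trace of a convex function of a symmetric matrix is convex.

The map $N\mapsto N^\flat$ is the Frobenius projection onto an operator-norm ball, so it is 1-Lipschitz. The identity $P^\top P-Q^\top Q=P^\top(P-Q)+(P-Q)^\top Q$ then gives (2).

Let $Y=X(N_0^\flat)$. Both $Y$ and $X(N)-X(N^\flat)$ are positive semidefinite, so

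$$
\|X(N)-Y\|_F^2-\|X(N^\flat)-Y\|_F^2=c^\sharp(N)-2\langle X(N)-X(N^\flat),Y\rangle\le c^\sharp(N).
$$

Together with (2), this proves (3). ∎

**Takeaway.** After a clipped reference is subtracted, the sensitivity is replaced by its overflow plus $4\kappa$ times a squared distance. The curvature of the quadratic cost can pay for that distance.

## 3 Spectrally localized PAC-Bayes bounds

Before seeing the data, fix:

- $\lambda>0$ and $\kappa\ge0$ with $h:=26\lambda\kappa\le1$;
- an integer $k\ge1$, with $k\ge2$ if $\kappa>0$;
- a convex penalty $g:\mathcal P\to[0,\infty]$ with $\mathcal R:=\{g<\infty\}\neq\emptyset$.

The penalty may be zero, or may impose convex constraints on the deployed response. The learning objective is

$$
\Psi(\rho)=h\Big[\widehat L(\mu_\rho)+\frac{\widehat V_\rho}{k}\Big]+\beta\,\mathrm{KL}(\rho\|\pi)+g(\rho),\qquad \beta=\frac{(1+h)k}{\lambda\bar n}.
$$

For $\delta_1\in(0,1)$, put $\zeta=\log(1/\delta_1)$ and $\omega=\big(\sqrt{\zeta/\bar n}+\zeta/\bar n\big)^2$. Thus $\omega\le4\zeta/\bar n$ when $\zeta\le\bar n$.

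**Theorem 4 (Localized mean-response certificate).** Let Assumption 1 hold and let $q$ be admissible at level $\delta_0$. With probability at least $1-\delta_0-2\delta_1$, simultaneously for all $\rho\in\mathcal R$,

$$
\begin{aligned}
L(\mu_\rho)\le{}&\widehat L(\mu_\rho)+\frac{\widehat V_\rho-(1-h/2)V_\rho}{k}+q\sqrt{\frac{2C^\flat(\mu_\rho)}{\bar n}}+\Big(1+\frac{9h}4\Big)\lambda C_\rho^\sharp\\
&+\Big[\Psi(\rho)-\inf_{\mathcal R}\Psi\Big]+\frac1\lambda\Big(\frac{(1+h)\zeta+q^2}{\bar n}+h\omega\Big).
\end{aligned}\tag{4}
$$

If $\kappa=0$, then (4) holds with $q=0$ and probability at least $1-\delta_1$.

*Proof.* Let $N(\alpha)=[M(\alpha)\ \ m(\alpha)]\,\Xi$ and $N_\rho=N(\mu_\rho)$. Then $y_\alpha=N(\alpha)z$, and

$$
L=\|N\|_F^2,\qquad L-\widehat L=Z(X(N)),\qquad C^\sharp=c^\sharp(N),\qquad C^\flat=\|X(N^\flat)\|_F^2 .
$$

Set $v_\rho=V_\rho/k$ and

$$
\theta=\frac1{1-2\lambda\kappa}=\frac1{1-h/13}\le1+\frac h{12},\qquad \varepsilon=4\theta\lambda\kappa\le\frac h6 .
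$$

*Step 1: a deterministic reference.* On $\mathcal R$ define

$$
F(\rho)=h\big[L(\mu_\rho)+(1+\varepsilon)v_\rho+\theta\lambda C_\rho^\sharp\big]+\beta\,\mathrm{KL}(\rho\|\pi)+g(\rho),\qquad F_*=\inf_{\mathcal R}F\ge0 .
$$

Since $V_\rho=\mathbb E_\rho L-\|N_\rho\|_F^2$, the function $F$ equals $a\|N_\rho\|_F^2+\beta\,\mathrm{KL}(\rho\|\pi)$ plus a convex function, where

$$
a=h\big(1-(1+\varepsilon)/k\big)\ge 5h/12 .
$$

Take a sequence with $F(\rho_j)\to F_*$. By Appendix A.2, there are a probability measure $\rho_*$ and a matrix $N_*$, neither depending on the sample, with the following properties. Writing $r_\rho=\|N_\rho-N_*\|_F^2$, we have $h\,r_{\rho_j}\to0$ and

$$
a\,r_\rho+\beta\,\mathrm{KL}(\rho\|\rho_*)\le F(\rho)-F_*\qquad\text{for all }\rho\in\mathcal R. \tag{5}
$$

Put $Y=X(N_*^\flat)$, so that $0\preceq Y\preceq\kappa I$.

*Step 2: a PAC-Bayes bound around the reference.* For $(\alpha_1,\dots,\alpha_k)$, let

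$$
\bar N=\frac1k\sum_{i=1}^kN(\alpha_i),\qquad D=X(\bar N)-Y .
$$

Then $D\succeq-\kappa I$, however large the responses are. Under $\rho^{\otimes k}$ we have $\mathbb E\|\bar N-N_*\|_F^2=r_\rho+v_\rho$. By (3) and convexity of $c^\sharp$,

$$
\theta\lambda\,\mathbb E_{\rho^{\otimes k}}\|D\|_F^2\le\varepsilon(r_\rho+v_\rho)+\theta\lambda C_\rho^\sharp. \tag{6}
$$

Define

$$
\Delta(\rho):=\mathbb E_{\rho^{\otimes k}}Z(D)=L(\mu_\rho)-\widehat L(\mu_\rho)+\frac{V_\rho-\widehat V_\rho}{k}-Z(Y). \tag{7}
$$

By Lemma 2(a) and Tonelli's theorem, the random variable $\mathbb E_{\rho_*^{\otimes k}}\exp\{\bar n\lambda(Z(D)-\theta\lambda\|D\|_F^2)\}$ has mean at most one. Apply Markov's inequality, Donsker–Varadhan and (6). With probability at least $1-\delta_1$, for all $\rho\in\mathcal R$,

$$
\Delta(\rho)\le\varepsilon(r_\rho+v_\rho)+\theta\lambda C_\rho^\sharp+\frac{k\,\mathrm{KL}(\rho\|\rho_*)+\zeta}{\lambda\bar n}. \tag{8}
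$$

*Step 3: comparing the two infima.* By (7),

$$
F(\rho)=\Psi(\rho)+h\big[\Delta(\rho)+Z(Y)+\varepsilon v_\rho+\theta\lambda C_\rho^\sharp\big]. \tag{9}
$$

Fix $j$ and apply Lemma 2(b) to the deterministic matrix $D_j=\mathbb E_{\rho_j^{\otimes k}}D$. With probability at least $1-\delta_1$,

$$
-\Delta(\rho_j)\le2\|D_j\|_F\sqrt\omega\le\theta\lambda\|D_j\|_F^2+\frac\omega\lambda\le\varepsilon(r_{\rho_j}+v_{\rho_j})+\theta\lambda C^\sharp_{\rho_j}+\frac\omega\lambda .
$$

The last step uses Jensen's inequality and (6). On this event, (9) gives

$$
\inf\Psi+hZ(Y)\le F(\rho_j)+h\varepsilon r_{\rho_j}+h\omega/\lambda .
$$

The left side does not depend on $j$. It is measurable, because $\inf\Psi$ is upper semicontinuous in the sample. The right side is deterministic and converges. By right-continuity of distribution functions, with probability at least $1-\delta_1$,

$$
\inf\Psi+hZ(Y)\le F_*+h\omega/\lambda .
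$$

Combining this with (5) and (9), we obtain for all $\rho\in\mathcal R$

$$
a\,r_\rho+\beta\,\mathrm{KL}(\rho\|\rho_*)\le\Psi(\rho)-\inf\Psi+h\big[\Delta(\rho)+\varepsilon v_\rho+\theta\lambda C_\rho^\sharp+\omega/\lambda\big]. \tag{10}
$$

*Step 4: cancelling the divergence.* Add $(1+h)$ times (8) to (10). The terms in $\mathrm{KL}(\rho\|\rho_*)$, which are finite by (5), cancel. Moreover,

$$
a-(1+h)\varepsilon\ge\frac h{12},\qquad(1+2h)\varepsilon\le\frac h2,\qquad(1+2h)\theta\le1+\frac{9h}4 .
$$

Therefore

$$
\Delta(\rho)+\frac h{12}r_\rho\le\Psi(\rho)-\inf\Psi+\frac h2v_\rho+\Big(1+\frac{9h}4\Big)\lambda C_\rho^\sharp+\frac{(1+h)\zeta}{\lambda\bar n}+\frac{h\omega}\lambda. \tag{11}
$$

With probability at least $1-\delta_0$, we have $Z(Y)\le q\sqrt{2/\bar n}\,\|Y\|_F$. By (2), $\|Y\|_F\le\sqrt{C^\flat(\mu_\rho)}+2\sqrt{\kappa r_\rho}$ for every $\rho$. The inequality $2\sqrt{xy}\le x+y$ gives

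$$
Z(Y)\le q\sqrt{\frac{2C^\flat(\mu_\rho)}{\bar n}}+2\lambda\kappa\,r_\rho+\frac{q^2}{\lambda\bar n}.
$$

Since $2\lambda\kappa=h/13\le h/12$, adding this to (11) and using (7) proves (4).

If $\kappa=0$, then $Y=0$ and (10) holds surely. Only the event in (8) is needed. ∎

**Remark 5 (The two endpoints).** In the centered Gaussian setting, take $\kappa=0$, $k=1$ and $g=0$. Then (4) gives

$$
L(\mu_\rho)\le\widehat L(\mu_\rho)+\operatorname{tr}\big((\widehat G-G)\Sigma_\rho\big)+\lambda C_\rho+\frac{\mathrm{KL}(\rho\|\pi)+\log(1/\delta_1)}{\lambda n}.
$$

This is the fixed-$\lambda$ form of Corollary 6 and Proposition 7 of Herceg [2026], from which (1) is derived. That work optimizes $\lambda$ at the price of $\log n$. Our parameters can be chosen from a countable grid by a union bound.

At the other endpoint $h=1$, the objective $\Psi$ fits the data. The bracket in (4) vanishes at its minimizer, so no divergence appears in the certificate of the learned controller.

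## 4 Mean-response deployment and data-driven bounds

The term involving $V_\rho$ in (4) is nonpositive and can be dropped. Only the two sensitivities remain unknown.

Let $\bar\Omega\succeq\mathbb E(w,1)(w,1)^\top$ be a *majorant*. Define $\bar\Gamma=[M\ m]\,\bar\Omega\,[M\ m]^\top$, and compute $\bar C,\bar C^\flat,\bar C^\sharp$ from its eigenvalues. Eigenvalue monotonicity gives $C^\flat\le\bar C^\flat$ and $C^\sharp\le\bar C^\sharp$, so this substitution makes (4) data-driven.

The majorant may depend on the sample, in which case its failure probability $\delta_\Sigma$ is added. In the centered Gaussian setting any $\bar\Sigma\succeq\Sigma_w$ will do, including the inflated covariance used in (1).

Throughout this section, $\kappa>0$ and $\lambda=1/(26\kappa)$, so $h=1$ and $\beta=52k\kappa/\bar n$.

**Corollary 6 (Fast rate for any prior).** Let $\bar\Omega$ be a known deterministic majorant and $\mathcal K$ a convex set of responses. Let $\hat\rho$ minimize

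$$
\Psi(\rho)=\widehat L(\mu_\rho)+\frac{\widehat V_\rho}k+\frac{\bar C_\rho^\sharp}{8\kappa}+\frac{52k\kappa}{\bar n}\mathrm{KL}(\rho\|\pi)
$$

over $\rho\in\mathcal P$ with $\mu_\rho\in\mathcal K$. With probability at least $1-3\delta_1$,

$$
L(\mu_{\hat\rho})\le\mathcal B:=\widehat L(\mu_{\hat\rho})+\frac{\widehat V_{\hat\rho}}k+\frac{\bar C^\sharp_{\hat\rho}}{8\kappa}+2\sqrt{\frac{\bar C^\flat(\mu_{\hat\rho})\,\zeta}{\bar n}}+130\,\kappa\omega .
$$

The first three terms of $\mathcal B$ sum to at most $\inf\Psi$.

*Proof.* Apply Theorem 4 with $\delta_0=\delta_1$ and $q=\sqrt{2\zeta}$. Take $g(\rho)=\bar C_\rho^\sharp/(8\kappa)$ if $\mu_\rho\in\mathcal K$, and $g(\rho)=\infty$ otherwise. We have $\frac{13}4\lambda=\frac1{8\kappa}$ and $26\kappa(4\zeta/\bar n+\omega)\le130\kappa\omega$. The last claim holds because $\mathrm{KL}\ge0$. ∎

If $\hat\rho$ is only an approximate minimizer, its optimization error is added in both claims. Taking $k=2$ gives the bound in the introduction. Larger $k$ reduces the charge for spread: balancing the two terms gives order $\sqrt{\kappa\widehat V_\rho\mathrm{KL}/\bar n}+\kappa\,\mathrm{KL}/\bar n$.

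**Corollary 7 (Controller libraries).** In Corollary 6, take $k=2$, $\mathcal K=\mathbb R^p$ and $\pi$ uniform on a finite set $\mathcal L$ of responses with $\|\bar\Gamma(\alpha)\|_{\rm op}\le\kappa$. With probability at least $1-4\delta_1$,

$$
L(\mu_{\hat\rho})\le\mathcal B\le\min_{\alpha\in\mathcal L}L(\alpha)+4\kappa\sqrt{\frac{(d+1)\zeta}{\bar n}}+\frac{104\,\kappa\log|\mathcal L|}{\bar n}+132\,\kappa\omega .
$$

*Proof.* The overflow vanishes on $\mathcal L$. Also $\bar C^\flat\le(d+1)\kappa^2$, since $\bar\Gamma$ has rank at most $d+1$. Bound $\inf\Psi$ by its value at the point mass on the best $\alpha\in\mathcal L$. Then bound $\widehat L(\alpha)-L(\alpha)$ by Lemma 2(b), using $\|D\|_{\rm op}\le\kappa$ and $\|D\|_F\le\kappa\sqrt{d+1}$. ∎

There is no condition relating $n$ to $d$ or to $\log|\mathcal L|$.

**Corollary 8 (Ridge synthesis).** Let $\pi=\mathcal N(\alpha_0,\Pi)$ with $\Pi\succ0$, let $\mathcal K$ be nonempty, closed and convex, and put $\beta=104\kappa/\bar n$. Define

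$$
\hat\mu=\operatorname*{arg\,min}_{\mu\in\mathcal K}\Big\{\widehat L(\mu)+\frac\beta2\|\mu-\alpha_0\|^2_{\Pi^{-1}}\Big\},\qquad\hat\rho=\mathcal N\big(\hat\mu,\ \beta(\widehat G+\beta\Pi^{-1})^{-1}\big).
$$

For a possibly data-dependent majorant, with probability at least $1-\delta_0-2\delta_1-\delta_\Sigma$,

$$
\begin{aligned}
L(\hat\mu)\le{}&\widehat L(\hat\mu)+q\sqrt{\frac{2\bar C^\flat(\hat\mu)}{\bar n}}+\frac{52\kappa}{\bar n}\operatorname{tr}\big(\widehat G(\widehat G+\beta\Pi^{-1})^{-1}\big)\\
&+\frac{\bar C^\sharp_{\hat\rho}}{8\kappa}+26\kappa\Big(\frac{2\zeta+q^2}{\bar n}+\omega\Big).
\end{aligned}\tag{12}
$$

*Proof.* Use Theorem 4 with $k=2$ and with $g$ imposing only $\mu_\rho\in\mathcal K$. Among laws with a given mean and covariance, the Gaussian minimizes $\mathrm{KL}(\cdot\|\pi)$. Up to a constant,

$$
\Psi(\mathcal N(\mu,\Sigma))=\widehat L(\mu)+\tfrac\beta2\|\mu-\alpha_0\|_{\Pi^{-1}}^2+\tfrac12\operatorname{tr}\big((\widehat G+\beta\Pi^{-1})\Sigma\big)-\tfrac\beta2\log\det\Sigma .
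$$

This is minimized by $\hat\rho$. Substituting $\hat\rho$ in (4) gives (12). ∎

The trace in (12) is at most $p$, however diffuse the prior is.

The explicit radius in (1) requires a known bound on $\|\Sigma_w\|_{\rm op}$. The next observation supplies a majorant without one.

**Proposition 9 (Unknown scale).** In the centered Gaussian setting, let $n_0=\lfloor n/2\rfloor\ge1$. Let the columns of $W_1$ and $W_2$ be two disjoint groups of $n_0$ samples. Let $c$ be the $\delta_\Sigma$-quantile of a product of two independent $\chi_{n_0}$ variables, and put $\hat\sigma^2=\|W_1^\top W_2\|_{\rm op}/c$. Then $\Sigma_w\preceq\hat\sigma^2I$ with probability at least $1-\delta_\Sigma$, and

$$
\mathbb E\hat\sigma^2\le\frac{n_0}{c}\Big(\|\Sigma_w\|_{\rm op}+\frac{2\|\Sigma_w\|_F}{\sqrt{n_0}}\Big).
$$

*Proof.* Assume $\Sigma_w\neq0$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Then $W_1^\top W_2$ has the law of $\sum_j\sigma_ja_jb_j^\top$, with independent $a_j,b_j\sim\mathcal N(0,I_{n_0})$. Condition on everything except $a_1$. A shift cannot increase the centered Gaussian measure of a symmetric convex set [Anderson, 1955]. Hence

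$$
\mathbb P(\|W_1^\top W_2\|_{\rm op}\le c\sigma_1)\le\mathbb P(\|a_1\|\,\|b_1\|\le c)=\delta_\Sigma .
$$

For a standard Gaussian matrix $E$, Gordon's bound states that $\mathbb E\|PEQ\|_{\rm op}\le\|P\|_{\rm op}\|Q\|_F+\|P\|_F\|Q\|_{\rm op}$ [Halko et al., 2011, Proposition 10.1]. Applying it to each Gaussian factor of $E_1^\top\Sigma_wE_2$ gives the bound on the mean. ∎

At fixed confidence, the inflation factor has order at most $1+\sqrt{d/n}$. The corresponding factor in (1) has order $1+d/n$.

## 5 Optimality of the certificates

A *certified method* maps the sample to a response $\hat\alpha$ and a number $\mathcal B$. It has level $\delta$ on a class of laws if $\mathbb P(L(\hat\alpha)\le\mathcal B)\ge1-\delta$ under each law in the class. It may randomize, split the sample and use any causal affine response.

### 5.1 A scalar test system

Let $T=2T_0$, $x_0=0$ and $x_{t+1}=u_t+w_t$, with cost $\sum_{t<T}(x_{t+1}^2+u_t^2)$. We drop the zero initial state, so $w\in\mathbb R^T$. The causal affine responses are $u=-\frac12(Uw+u^\circ)$ with $U$ strictly lower triangular, and

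$$
\ell=\tfrac12\|w\|^2+\tfrac12\|w-Uw-u^\circ\|^2 .
$$

For a $T_0\times T_0$ matrix $H$ with $\|H\|_{\rm op}\le1$, let $\mathcal D_H$ be the law of $w=(\eta,H\eta+\eta')$, where $\eta,\eta'$ are independent standard Gaussian vectors. Its covariance is at most $4I$.

Partition $U$ into $T_0\times T_0$ blocks. Since $U_{11}$ and $U_{22}$ have zero trace,

$$
L=L_H+\tfrac12\big(\|U_{11}\|_F^2+\|U_{22}\|_F^2+\|H-U_{22}H-U_{21}\|_F^2+\|u^\circ\|^2\big),
$$

where $L_H=T+\frac12\|H\|_F^2$. Consequently,

$$
L-L_H\ge\tfrac14\|U_{21}-H\|_F^2. \tag{13}
$$

The optimal response $\alpha_H$ has $U_{21}=H$ and all other parts zero. It satisfies $\|M(\alpha_H)\|_{\rm op}^2\le5/2$. With the majorant $\bar\Sigma=8I$, Corollary 7 therefore applies to any finite library of such responses with $\kappa=20$.

We need sign matrices of small norm. For a uniformly random $b\times b$ sign matrix $s$,

$$
\mathbb P(\|s\|_{\rm op}\le8\sqrt b)\ge1-(81e^{-8})^b\ge e^{-0.03}. \tag{14}
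$$

Indeed, take a $1/4$-net of the unit sphere with at most $9^b$ points. The norm is at most twice the maximum of $x^\top sy$ over pairs from the net. Hoeffding's inequality gives $\mathbb P(x^\top sy>4\sqrt b)\le e^{-8b}$ for each pair.

### 5.2 The minimax rate

**Theorem 10.** Let $1\le J\le T_0\min(T_0,n)$ and $3\le\log(1/\delta)\le n$. There is a library $\mathcal L$ of at most $2^J$ responses $\alpha_H$ with the following property. For every method of level $\delta$ on $\{\mathcal N(0,\Sigma_w):\Sigma_w\preceq8I\}$, some law in this class gives, with probability at least $1/5$,

$$
\mathcal B-\min_{\mathcal L}L\ge\max\Big\{\sqrt{\frac{T\log(1/\delta)}n},\ \frac{J}{8192\,n}\Big\}.
$$

Corollary 7 with $\delta_1=\delta/4$ matches this up to an absolute constant. The minimax rate is thus $\sqrt{T\log(1/\delta)/n}+J/n$ throughout this range, which includes $J\gg n$.

*Proof.* We adapt the hypercube construction used for aggregation by Tsybakov [2003], keeping the gain bounded.

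Let $b_0=\min(T_0,n)$. If $J\ge b_0^2$, take $b=b_0$ and $\nu=\lfloor J/b^2\rfloor$. Otherwise take $b=\lfloor\sqrt J\rfloor$ and $\nu=1$. In both cases $b\le n$, $\nu b\le T_0$ and $J':=\nu b^2\in[J/4,J]$.

Let $\mathcal S$ consist of the $T_0\times T_0$ matrices with $\nu$ leading diagonal $b\times b$ sign blocks, each of norm at most $8\sqrt b$, and zeros elsewhere. Put $H_s=s/(8\sqrt n)$ and $\mathcal L=\{\alpha_{H_s}:s\in\mathcal S\}$. Under $\mathcal D_{H_s}$ we have $\min_{\mathcal L}L=L_{H_s}$.

*Confidence term.* Fix any $H=H_s$, and let $P$ be the law of the sample under $\mathcal D_H$. Let $P'$ be its law when the covariance is multiplied by $1+t$, where $t=\sqrt{\log(1/\delta)/(nT)}\le1$.

Under $P'$ every response costs at least $(1+t)L_H$. Hence $E=\{\mathcal B<(1+t)L_H\}$ satisfies $P'(E)\le\delta$. Also,

$$
\mathrm{KL}(P\|P')=\frac{nT}2\Big(\log(1+t)-\frac t{1+t}\Big)\le\frac{nTt^2}4=\frac{\log(1/\delta)}4 .
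$$

Data processing gives $P(E)\log(1/\delta)\le\mathrm{KL}(P\|P')+\log2$, so $P(E)\le1/2$. Outside $E$ we have $\mathcal B-L_H\ge tT$, which is the first bound.

*Complexity term.* Draw $s$ uniformly from $\mathcal S$. Let $\hat s$ record the signs of the method's $U_{21}$ at the $J'$ block positions, breaking ties arbitrarily. The mutual information between $s$ and $\hat s$ is at most

$$
n\,\mathbb E_s\mathrm{KL}(\mathcal D_{H_s}\|\mathcal D_0)=\tfrac n2\,\mathbb E_s\|H_s\|_F^2=J'/128 .
$$

Compare the joint law of $(s,\hat s)$ with the product of the uniform law on $\{\pm1\}^{J'}$ and the law of $\hat s$. By (14), the divergence is at most $J'/128+0.03\nu\le0.04J'$. Donsker–Varadhan and Hoeffding's lemma give

$$
\mathbb E\langle s,\hat s\rangle\le\sqrt{2J'\cdot0.04J'}\le0.3J' .
$$

The expected fraction of wrong signs is therefore at least $0.35$. For some $s$, this fraction is at least $1/8$ with probability at least $(0.35-\frac18)/\frac78>1/4$.

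On that event, (13) gives $L(\hat\alpha)-L_{H_s}\ge J'/(2048n)$. Since $\delta<1/20$, we also have $\mathcal B\ge L(\hat\alpha)$ on a subevent of probability at least $1/5$.

Finally, choose whichever of the two laws gives the larger bound. ∎

### 5.3 Separation from the square-root certificate

Define

$$
\mathrm{Comp}(\rho)=2\sqrt{\frac{C_\rho(\mathrm{KL}(\rho\|\pi)+\log(n/\delta))}{n-1}} .
$$

On its covariance event, the right side of (1) is at least $\widehat L(\mu_\rho)+\mathrm{Comp}(\rho)$. We bound this smaller quantity from below, for responses with zero offset as in (1).

Let $\mathcal H$ be the set of matrices $H=s/(8\sqrt{T_0})$, where $s$ is a $T_0\times T_0$ sign matrix and $\|H\|_{\rm op}\le1$.

**Theorem 11.** There are absolute constants $c,c'>0$ such that the following holds for $T\ge c'$ and $n\ge c'T$. For every prior $\pi$ there is $H\in\mathcal H$ for which, under $\mathcal D_H$ and with probability at least $0.9$,

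$$
\inf_\rho\big\{\widehat L(\mu_\rho)+\mathrm{Comp}(\rho)\big\}\ge L_H+c\,\frac{T^{3/2}}{\sqrt n}.
$$

In contrast, Corollary 7 with the library $\{\alpha_H:H\in\mathcal H\}$ certifies $L_H+O(\sqrt{T/n}+T^2/n)$ at fixed confidence, for every $H\in\mathcal H$. At $n=T^2$, the excess of (1) is at least of order $\sqrt T$, while ours is $O(1)$. For $n\ge T^3$, the ratio is at least of order $T$.

*Proof.* Put $f_s(\alpha)=\langle s,U_{21}\rangle^2/(4\|U_{21}\|_F^2)$, with $0/0=0$. For uniform signs, sub-Gaussianity gives $\mathbb E_se^{f_s(\alpha)}\le\sqrt2$. By Tonelli's theorem and (14), some $s$ corresponding to an $H\in\mathcal H$ satisfies $\mathbb E_\pi e^{f_s}\le2$. Fix this $s$. Cauchy–Schwarz and Donsker–Varadhan give, for every $\rho$,

$$
\langle s,U_{21}(\mu_\rho)\rangle^2\le4\,\mathbb E_\rho\|U_{21}\|_F^2\,\big(\mathrm{KL}(\rho\|\pi)+\log2\big).
$$

By (13), $\|U_{21}\|_F^2\le8(L-L_H)+2\|H\|_F^2\le8L$. Since $\Gamma$ has rank at most $T$ and $L\ge T$, we have $C\ge L^2/T\ge L$. Hence

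$$
\langle s,U_{21}(\mu_\rho)\rangle^2\le32\,C_\rho\big(\mathrm{KL}(\rho\|\pi)+\log2\big). \tag{15}
$$

Write $\mathcal E=L(\mu_\rho)-L_H$, and note that $\|H\|_F^2=T/128$. If $\mathcal E\le T/2048$, then (13) gives $\|U_{21}(\mu_\rho)-H\|_F\le\|H\|_F/2$. The left side of (15) is then at least $\|s\|_F^2\|H\|_F^2/4=T^3/2048$, so $\mathrm{Comp}(\rho)\ge T^{3/2}/(128\sqrt n)$. Since $n\ge T$, in either case

$$
\mathcal E+\mathrm{Comp}(\rho)\ge\frac{T^{3/2}}{2048\sqrt n}. \tag{16}
$$

It remains to pass to the empirical cost. The singular values of an $n\times T$ standard Gaussian matrix lie within $\sqrt T+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001]. Combine this with Lemma 2(c). For absolute constants $c_1,c_2$ and large $c'$, with probability at least $0.9$:

- the whitened sample covariance is within $\epsilon=c_1\sqrt{T/n}\le1/2$ of $I$ in operator norm;
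- $\widehat L(\alpha_H)\ge L_H-c_2\sqrt{T/n}$.

By optimality, $N_\rho-N(\alpha_H)$ is orthogonal to $N(\alpha_H)$ and has squared norm $\mathcal E$. Expanding the empirical square gives, for all $\rho$,

$$
\widehat L(\mu_\rho)-\widehat L(\alpha_H)\ge\tfrac12\mathcal E-2\epsilon\sqrt{\mathcal EL_H}\ge\tfrac14\mathcal E-4\epsilon^2L_H .
$$

With $L_H\le2T$ and (16), we obtain

$$
\widehat L(\mu_\rho)+\mathrm{Comp}(\rho)-L_H\ge\frac{T^{3/2}}{8192\sqrt n}-\frac{8c_1^2T^2}n-c_2\sqrt{\frac Tn}.
$$

The first term dominates when $c'$ is large enough. ∎

### 5.4 The optimal leading constant

Return to a general fixed system in the centered Gaussian setting, with $\Sigma_w\succ0$ and $G\succ0$. Let $\alpha_\star$ minimize $L$, with cost $L_\star$ and sensitivity $C_\star>0$. Fix $\delta<1/2$ and write $q_\delta=\Phi^{-1}(1-\delta)$.

Let $\mathcal B_n$ be the right side of (12) for a fixed Gaussian prior, $\mathcal K=\mathbb R^p$, and

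$$
\kappa=\log n,\qquad\delta_1=1/n,\qquad\delta_0=\delta-3/n,\qquad\bar\Sigma=(1+n^{-1/4})\widehat\Sigma_w .
$$

Here $\widehat\Sigma_w$ is the sample second-moment matrix, and $q$ is the Gaussian choice in Lemma 2(c). By the singular-value bound above, $\bar\Sigma\succeq\Sigma_w$ with probability at least $1-1/n$ once $n$ is large in terms of $d$. So for $n$ large in terms of $d$ and $\delta$ alone, $\mathcal B_n$ has level $\delta$ on all centered Gaussian laws.

**Theorem 12.** In distribution,

$$
\sqrt{n/(2C_\star)}\,(\mathcal B_n-L_\star)\to\mathcal N(q_\delta,1).
$$

Conversely, let $\mathcal B_n'$ come from any methods of level $\delta$ on a neighborhood of $\Sigma_w$. Then for all $x>0$,

$$
\limsup_{n\to\infty}\mathbb P\Big(\sqrt{n/(2C_\star)}\,(\mathcal B_n'-L_\star)\le x\Big)\le\Phi(x-q_\delta).
$$

*Proof.* We have $\widehat G\to G$, $\nabla\widehat L(\alpha_\star)=O_P(n^{-1/2})$ and $\beta=O(\log n/n)$. Thus $\hat\mu-\alpha_\star=O_P(n^{-1/2})$ and $\widehat L(\hat\mu)=\widehat L(\alpha_\star)+O_P(1/n)$. Also $q\to q_\delta$, and $\bar C^\flat(\hat\mu)\to C_\star$ in probability.

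Since $\kappa\to\infty$, with probability tending to one $\bar C^\sharp(\alpha)$ vanishes for $\|\alpha-\hat\mu\|\le1$ and is at most a constant times $\|\alpha-\hat\mu\|^4$ elsewhere. Hence $\bar C^\sharp_{\hat\rho}=O_P(\beta^2)$. The remaining terms of (12) are $O(\log^2n/n)$. Therefore

$$
\mathcal B_n=\widehat L(\alpha_\star)+q_\delta\sqrt{2C_\star/n}+o_P(n^{-1/2}).
$$

As $\operatorname{Var}\ell(\alpha_\star,w)=2C_\star$, the first claim follows from the central limit theorem.

For the converse, write $w=\Sigma_w^{1/2}\eta$, $N_\star=M(\alpha_\star)\Sigma_w^{1/2}$ and $X=N_\star^\top N_\star$. Fix $x'>x$, and consider the alternative $\eta\sim\mathcal N(0,I+tX)$ with $t=x'\sqrt{2/(nC_\star)}$.

Every response has $M\Sigma_w^{1/2}=N_\star+E$ with $E$ orthogonal to $N_\star$. Its cost under the alternative is at least

$$
L_\star+\|E\|_F^2+tC_\star+2t\langle E,N_\star X\rangle\ge L_\star+x'\sqrt{2C_\star/n}-t^2\|N_\star X\|_F^2 .
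$$

For large $n$, the event in the statement thus has probability at most $\delta$ under the alternative.

The log-likelihood ratio of the alternative is

$$
\tfrac12\sum_i\eta_i^\top\big(I-(I+tX)^{-1}\big)\eta_i-\tfrac n2\log\det(I+tX).
$$

It converges to $\mathcal N(-x'^2/2,x'^2)$ under the true law and to $\mathcal N(x'^2/2,x'^2)$ under the alternative. The Neyman–Pearson lemma bounds the limit superior by $\Phi(x'-q_\delta)$. Let $x'\downarrow x$. ∎

## 6 Conclusion

For quadratic SLS losses, the bulk of the sensitivity needs to pay only for confidence. Selecting the controller costs $\kappa\,\mathrm{KL}/n$, with a coefficient set by the closed-loop gain. The resulting rate is minimax optimal, and a Gaussian prior gives the optimal leading constant.

The finite-sample constants are not optimized, and we report no experiments. On small problems the endpoint $\kappa=0$ may be numerically better. Our optimality results concern centered Gaussian disturbances, and the minimax statement uses a known covariance scale. Persistent nonzero means are covered by Theorem 4, but can make the appropriate $\kappa$ grow with $T$. Heavy tails and unknown dynamics are not treated.

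## A Extended proofs

### A.1 Proof of Lemma 2

*Gaussian laws.* Take $z=(\eta,1)$ with $\eta$ standard Gaussian. Diagonalize the upper-left block of $D$, whose eigenvalues satisfy $d_j\le b$. Then

$$
Q:=z^\top Dz-\operatorname{tr}D=\sum_j\big[d_j(\eta_j^2-1)+2f_j\eta_j\big],\qquad\sum_j(d_j^2+2f_j^2)\le\|D\|_F^2 .
$$

Direct integration gives

$$
\log\mathbb Ee^Q=\sum_j\Big[\int_0^{d_j}\frac{2s}{1-2s}\,ds+\frac{2f_j^2}{1-2d_j}\Big]\le\frac{\|D\|_F^2}{1-2b}.
$$

*Sub-Gaussian laws.* Again take $z=(\eta,1)$, where the coordinates of $\eta$ have sub-Gaussian norm at most $K$. The Hanson–Wright inequality [Rudelson and Vershynin, 2013], in exponential-moment form, states that

$$
\log\mathbb Ee^{\eta^\top D_0\eta-\operatorname{tr}D_0}\le cK^4\|D_0\|_F^2\qquad\text{if }\|D_0\|_{\rm op}\le1/(cK^2),
$$

for an absolute constant $c$. The linear part of $Q$ is sub-Gaussian. By Cauchy–Schwarz, there are $c_K,b_K>0$ such that $\log\mathbb Ee^Q\le c_K\|D\|_F^2$ whenever $\|D\|_{\rm op}\le b_K$.

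If only $D\preceq b_KI$, write $D=D_1-D_2$, where $D_1$ has the eigenvalues of $D$ clipped below at $-b_K$. Then $D_2\succeq0$. Also $\operatorname{tr}D_2\le\|D\|_F^2/(4b_K)$, because $(s-b_K)_+\le s^2/(4b_K)$. Since $Q\le z^\top D_1z-\operatorname{tr}D_1+\operatorname{tr}D_2$, Assumption 1 holds with

$$
\tau=\max\Big\{1,\ c_K+\frac1{4b_K},\ \frac1{2b_K}\Big\}.
$$

*Part (a).* Apply Assumption 1 to $-\lambda D/\tau$ and use independence.

*Part (b).* This is the argument of Laurent and Massart [2000]. For $D\neq0$, apply (a) to $-D$ with $\kappa=\|D\|_{\rm op}$ and $1/\lambda=2\kappa+\|D\|_F\sqrt{\bar n/\zeta}$. Then use Markov's inequality.

*Part (c).* The first choice follows from (a) with $\kappa=0$ and Chernoff's bound.

In the Gaussian case, $Q$ has variance $\sigma^2=\sum_j(2d_j^2+4f_j^2)\le2\|D\|_F^2$. Its fourth cumulant is $\sum_j(48d_j^4+192d_j^2f_j^2)\le12\sigma^4$. Hence $\mathbb E|Q|^3\le15^{3/4}\sigma^3\le8\sigma^3$. The case $\sigma=0$ is trivial. Otherwise, the i.i.d. Berry–Esseen inequality bounds the normal approximation error by $\mathbb E|Q|^3/(2\sigma^3\sqrt n)\le4/\sqrt n$ [Korolev and Shevtsova, 2012]. This proves the second choice. ∎

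### A.2 The reference in Step 1

The argument follows the generalized information projection of Topsøe [1979]. It does not require $F$ to attain its infimum.

For $\rho,\rho'\in\mathcal R$ and $t\in(0,1)$, let $\rho^t=(1-t)\rho'+t\rho$. The Jensen gaps of the squared norm and of the divergence can be computed exactly, and the rest of $F$ is convex. Using $F(\rho^t)\ge F_*$, we get

$$
\begin{aligned}
(1-t)F(\rho')+tF(\rho)-F_*\ge{}&a\,t(1-t)\|N_\rho-N_{\rho'}\|_F^2\\
&+\beta\big[(1-t)\mathrm{KL}(\rho'\|\rho^t)+t\,\mathrm{KL}(\rho\|\rho^t)\big].
\end{aligned}\tag{17}
$$

Take $t=1/2$ and two members of the minimizing sequence. By Pinsker's inequality, $(\rho_j)$ is Cauchy in total variation. Call its limit $\rho_*$. If $h>0$, then $a>0$, so $(N_{\rho_j})$ is also Cauchy. Call its limit $N_*$. If $h=0$, set $N_*=0$.

Now put $\rho'=\rho_j$ in (17) and let $j\to\infty$. Lower semicontinuity of the divergence gives

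$$
F(\rho)-F_*\ge a(1-t)\,r_\rho+\beta\,\mathrm{KL}\big(\rho\,\|\,(1-t)\rho_*+t\rho\big).
$$

Letting $t\downarrow0$ and using lower semicontinuity again proves (5). ∎
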